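\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Symmetry and the limits of local network statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maugis conjectured that rooted subgraph densities are sufficient statistics for every inhomogeneous random graph whose kernel has finite rank. Read as a statement about finite forcibility, the conjecture is false, and we find exactly where it holds: a kernel of finite rank is determined by the joint law of finitely many rooted densities if and only if its symmetries move only finitely many latent positions. When they move a regular continuum of positions, rooted graphs on $k$ vertices leave an ambiguity of exact order $1/k$ in cut distance. Adding the law of the codegree removes the ambiguity for every kernel of finite rank. We then consider exact counts in one observed graph, with diverging average degree and sparsity factor at most $1/2$. For a positive kernel of finite rank with a non-trivial symmetry, finitely many rooted counts per vertex allow consistent estimation of the edge probabilities if and only if the average degree grows at least as a power of the number of vertices.
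\end{abstract}

\section{Introduction}

We determine how much of a low-rank network model can be learned from finitely many rooted subgraph counts. We do so first for the limiting values of the counts, and then for the counts observed in a single graph. In both cases symmetry is an obstacle, but the two answers differ.

A rooted count records how many copies of a small graph are attached to a given vertex. Maugis~\cite{maugis} developed a limit theory for these counts in inhomogeneous random graphs, and proposed them as vertex features for testing and regression. Such an analysis replaces the network by a table with one row per vertex and a fixed number of columns. It is natural to ask what is lost.

For global densities the answer is known. A kernel is \emph{finitely forcible} if finitely many subgraph densities determine it. Blockmodels have this property~\cite{lovaszsos}, and no other kernel of finite rank has it~\cite{forcible}. Rooted densities carry more information, since one sees their distribution across vertices and not only their mean. After recalling finite forcibility, \cite[Remark~2]{maugis} conjectures that rooted densities are sufficient for all kernels of finite rank. The conjecture is stated informally. We take it to concern finitely many rooted graphs, chosen in terms of the kernel, since the densities of all graphs determine any kernel~\cite{bcl}.

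Our first contribution is to settle the conjecture in this form. It fails already for the rank-two kernel $(1+uv)/2$, with $u,v$ uniform on $[-1,1]$. It holds precisely for the kernels whose symmetries move finitely many latent positions, and one statistic with two roots repairs it in all other cases (Theorem~\ref{thm:force}). Under a regularity condition, the error left by rooted graphs on $k$ vertices has order exactly $1/k$ (Theorem~\ref{thm:rate}). The condition covers the symmetric versions of familiar degree-corrected, mixed membership and dot-product models.

The closest earlier work is that of Lov\'asz and Szegedy~\cite{automorphism}, on which the conjecture was based. They show that rooted densities identify a latent position up to automorphism, and that in finite rank they span a finitely generated ring of invariants. Sogan and Rebafka~\cite{sogan} show that rooted paths identify the latent positions of a generic kernel of finite rank, and point out that symmetric positions cannot be separated. These results compare positions within one kernel, whereas we must compare a kernel with all others. The questions have different answers: a symmetric blockmodel has inseparable positions and is nevertheless forcible. Non-identifiability at bounded order in latent structure blockmodels is studied in~\cite{dharmawan}. Our use of invariant theory follows~\cite{szegedy,automorphism}, and the rate $1/k$ is familiar from moment matching on the line~\cite{kong}.

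Our second contribution concerns the observed table of counts. Its entries fluctuate around their limits, and the fluctuations do not respect the symmetries of the kernel. We show that at subpolynomial average degree no function of the table can exploit this to estimate edge probabilities, and we compute the best limiting risk (Theorem~\ref{thm:lower}). At polynomial average degree, on the other hand, $r+1$ walk counts of bounded length recover the edge probabilities of every positive kernel of rank $r$ (Theorem~\ref{thm:upper}).

Local algorithms are known to fail on symmetric blockmodels of bounded degree~\cite{kanade}. Our lower bound allows growing degrees, and estimators that read the whole table at once. For the upper bound, walk counts are known to separate the vertices of a uniform random graph~\cite{verbitsky}, and to span the whole space when all lengths are allowed~\cite{orourke}. Our estimator is a single-vector Krylov method, analyzed in~\cite{meyer} for an independent Gaussian starting vector and given eigenvalue gaps. Here the starting vector is deterministic and may be orthogonal to eigenfunctions of the kernel, whose eigenvalues may also be repeated.

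\paragraph{Outline} Section~\ref{sec:defs} defines the model and its symmetry group. Section~\ref{sec:theory} treats limiting densities, and Section~\ref{sec:method} treats observed counts. Section~\ref{sec:disc} lists what remains open. The four theorems are proved in Appendices~\ref{app:force}--\ref{app:upper}.

\section{Elicitation: rooted profiles and symmetries}\label{sec:defs}

A \emph{kernel} is a symmetric measurable map $\kappa:[0,1]^2\to[0,1]$. We write $T_\kappa$ for its integral operator, and call the rank of $T_\kappa$ the rank of $\kappa$.

\begin{Definition}[Inhomogeneous random graph~\cite{bjr}]
Given $\rho=\rho_n\in(0,1)$, draw $x_1,\dots,x_n$ independently and uniformly in $[0,1]$. Conditionally on these, join each pair $ij$ independently with probability $\rho\kappa(x_i,x_j)$. We call the resulting graph $G$, its adjacency matrix $A$, and set $d=n\rho$.
\end{Definition}

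Rooted graphs are finite, simple and connected. As in~\cite{maugis}, $X_F(G,i)$ is the number of copies of $F$ in $G$ rooted at $i$, and
\[
s_x(F,\kappa)=\E\Big[\prod_{uv\in F}\kappa(x_u,x_v)\,\Big|\,x_{\mathrm{root}}=x\Big]
\]
is the rooted density. Its integral over $x$ is the global density $s(F,\kappa)$.

The cut distance $\delta_\square(\kappa,\kappa')$ is the infimum of the cut norm of the difference of the two kernels, over measure-preserving reparametrizations of both. Kernels at distance zero are called \emph{equivalent}. This happens exactly when all their global densities agree~\cite{lovasz}.

\begin{Definition}[Profile and local forcibility]
For a finite family $\cF$ of rooted graphs, the $\cF$-profile of $\kappa$ is the law of the vector $(s_x(F,\kappa))_{F\in\cF}$, with $x$ uniform. We call $\kappa$ locally forcible if, for some finite $\cF$, every kernel with the same $\cF$-profile is equivalent to $\kappa$.
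\end{Definition}

The competing kernels in this definition may have any rank. From now on $\kappa$ is a fixed kernel of finite rank $r\ge1$. Its spectral decomposition is
\begin{equation}\label{eq:spectral}
\kappa(x,y)=\xi(x)^\top\Lambda\,\xi(y),\qquad \int\xi\xi^\top=I,
\end{equation}
where $\Lambda$ is the diagonal matrix of the non-zero eigenvalues $\lambda_1,\dots,\lambda_r$. The map $\xi$ is bounded, as $\xi_a=T_\kappa\xi_a/\lambda_a$. Let $\mu$ be the law of $\xi(x)$ and $S\subset\R^r$ its compact support. We call the points of $S$ \emph{latent positions}. After changes on null sets, $\xi$ takes values in $S$ and \eqref{eq:spectral} holds everywhere.

\begin{Definition}[Symmetries]
Let $O_\Lambda$ be the group of orthogonal matrices that commute with $\Lambda$. The symmetry group of $\kappa$ and its set of moved positions are
\[
\Gamma=\{g\in O_\Lambda: g\mu=\mu\},\qquad S^*=\{z\in S: gz\ne z\text{ for some }g\in\Gamma\},
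\]
where $g\mu$ is the image of $\mu$ under $g$.
\end{Definition}

The compact group $\Gamma$ is the automorphism group of~\cite{automorphism}, written in spectral coordinates.

\section{Theory: what rooted densities determine}\label{sec:theory}

We first decide when a finite profile determines the kernel, and then measure the error when it does not.

\subsection{Characterization}

Rooted densities are constant on the orbits of $\Gamma$. A large enough profile gives the distribution of the orbit of a random position. About the way mass is spread within orbits, it gives only finitely many moments. Everything therefore depends on whether finitely many moments are enough.

\begin{Theorem}[Local forcibility]\label{thm:force}
Let $\kappa$ have finite rank.
\begin{enumerate}
\item[(i)] The kernel $\kappa$ is locally forcible if and only if $S^*$ is finite.
\item[(ii)] If $S^*$ is infinite, then for every finite $\cF$ there is a kernel, not equivalent to $\kappa$, with the same rank, eigenvalues and $\cF$-profile.
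\item[(iii)] In all cases there is a finite family $\cF_0$ such that $\kappa$ is determined, up to equivalence and among all kernels, by its $\cF_0$-profile and the law of the codegree $\int\kappa(x,u)\kappa(u,y)\,du$, with $x,y$ independent and uniform.
\end{enumerate}
\end{Theorem}

Within finite rank, then, statistics without a root determine exactly the blockmodels. Statistics with one root determine exactly the kernels with finite $S^*$, and those with two roots determine all kernels. The competitors in (ii) are reweightings of $\kappa$, so they are positive almost everywhere if $\kappa$ is.

\begin{Remark}[An explicit counterexample]\label{rem:example}
Let $\kappa=(1+uv)/2$, with $u=2x-1$ and $v=2y-1$. Then $\xi=(1,\sqrt3u)$, and $\Gamma$ is generated by $u\mapsto-u$. Take an odd $j\ge3$, and give $u$ the density $(1+L_j(u))/2$ instead, where $L_j$ is the Legendre polynomial. This preserves the moments of $u$ of order less than $j$, and the law of $|u|$. A rooted graph of maximum degree less than $j$ has as its density the same even polynomial of $u$ in both models. All profiles of such graphs therefore agree, although the kernels are not equivalent (Lemma~\ref{lem:codegree}).

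The reweighted kernel has no symmetry, so it is locally forcible, but only by a family containing a vertex of degree at least $j$. Hence the size of a forcing family cannot be bounded in terms of the rank.
\end{Remark}

\subsection{The size of the ambiguity}

Let $\cF_{\le k}$ consist of all rooted graphs on at most $k$ vertices, and set
\[
\omega_k(\kappa)=\sup\{\delta_\square(\kappa,\kappa'):\kappa'\text{ has the same $\cF_{\le k}$-profile as }\kappa\}.
\]
We say that $\Gamma$ \emph{moves a regular continuum} if there are a real algebraic set $Y\subset\R^r$ of dimension $p\ge1$, and a non-zero measure $\mu_0\le\mu$ carried by $Y\cap S^*$, such that every ball of radius $t$ has $\mu_0$-mass at most $Ct^p$. This holds whenever $\mu$ restricted to $S^*$ has a non-zero component with a density on a segment, a simplex or a sphere of positive dimension.

\begin{Theorem}[Exact rate]\label{thm:rate}
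For every kernel $\kappa$ of finite rank there is $C$ such that $\omega_k(\kappa)\le C/k$ for all $k$. If $\Gamma$ moves a regular continuum, there is also $c>0$ such that $\omega_k(\kappa)\ge c/k$ for all $k$, even when the competitors are required to have the rank and eigenvalues of $\kappa$.
\end{Theorem}

The lower bound holds at each fixed kernel satisfying the condition. Examples are the kernel of Remark~\ref{rem:example}, balanced planted partitions with independent degree parameters having a density, and their mixed membership versions with a symmetric Dirichlet law. Another is $(1+\langle u,v\rangle)/2$ with $u,v$ uniform on a unit sphere of positive dimension.

\section{Methodology: estimation from observed counts}\label{sec:method}

We now ask whether the observed counts suffice to estimate the matrix $\Theta=(\kappa(x_i,x_j))_{i,j\le n}$, under the loss
\[
\ell(\hat\Theta)=n^{-2}\sum_{i,j}(\hat\Theta_{ij}-\Theta_{ij})^2 .
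\]
An estimator is consistent if its loss tends to zero in probability. We treat $\rho$ as known. When the whole graph is available and $d\ge\log n$, truncating the spectrum of $A$ gives loss $O_p(1/d)$; see Appendix~\ref{app:upper}.

A \emph{local statistic of size $k$} is a fixed integer combination of counts $X_F(G,i)$, over rooted graphs with at most $k$ edges. An example is $(A^k\one)_i$, the number of walks of length $k$ from $i$, as one sees by grouping walks according to the subgraph they traverse.

\subsection{A lower bound}

Let $\cT$ be the $\sigma$-field on $[0,1]$ generated by the densities of rooted trees, which underlies fractional isomorphism of kernels~\cite{grebik}. Set $\kappa_\cT=\E[\kappa\,|\,\cT\otimes\cT]$.

\begin{Theorem}[Risk in sparse graphs]\label{thm:lower}
Let $\kappa$ have finite rank $r$ and let $d\to\infty$. Fix $q$ local statistics of size $k\ge1$, with values $\tau_i\in\mathbb{Z}^q$ at vertex $i$. If $d^{(q+2)k}=o(n)$, then every estimator that is a function of $(\tau_1,\dots,\tau_n)$, even one designed for $\kappa$, satisfies
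\[
\liminf_{n\to\infty}\E\,\ell(\hat\Theta)\ge\|\kappa-\kappa_\cT\|_2^2 .
\]
The right-hand side is positive if $\Gamma$ is non-trivial. Whenever $d\to\infty$, it is the limiting risk of an estimator based on the counts of at most $2r$ rooted trees, chosen in terms of $\kappa$.
\end{Theorem}

In Remark~\ref{rem:example}, and in the balanced planted partition model, $\kappa_\cT$ is constant. There, in the regime of the theorem, the table of counts is asymptotically no better than a constant guess.

\subsection{A matching estimator}

Write $V^+$ for the Moore--Penrose inverse of $V$.

\begin{Theorem}[Recovery from walk counts]\label{thm:upper}
Let $\kappa$ have rank $r$ and be positive almost everywhere. Suppose $n^\epsilon\le d\le n/2$ for some $\epsilon>0$, and fix an integer $L\ge4r/\epsilon+1$. Set
\[
V=[A^L\one,\dots,A^{L+r-1}\one],\qquad V'=[A^{L+1}\one,\dots,A^{L+r}\one].
\]
Then $\hat\Theta=\rho^{-1}V'V^+$ satisfies $\ell(\hat\Theta)=O_p(1/d)$.
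\end{Theorem}

The statistics depend only on $r$ and $\epsilon$, and nothing is assumed about multiplicities or symmetries. The proof shows that edge noise separates the leading eigenvalues of $A$, and tilts each leading eigenvector towards $\one$, by at least a power of $1/n$. A bounded number of multiplications by $A$ then suppresses the rest of the spectrum.

\begin{Corollary}[Degree threshold]
Let $\kappa$ have finite rank and be positive almost everywhere, with $\kappa\ne\kappa_\cT$, as is the case when $\Gamma$ is non-trivial. Let $d\to\infty$ and $\rho\le1/2$. The counts of some fixed finite family of rooted graphs admit a consistent estimator of $\Theta$ if and only if
\[
\liminf_{n\to\infty}\ \log d/\log n>0 .
\]
\end{Corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. A consistent estimator, clipped to $[0,1]$, has risk tending to zero. Theorem~\ref{thm:lower} excludes this along any subsequence on which $\log d/\log n\to0$.
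\end{proof}

\begin{Remark}
For such a kernel, take $d=n^\epsilon$ with $0<\epsilon<1$, and allow $r+1$ statistics per vertex. Their size must be at least $1/((r+3)\epsilon)$, and size $\lceil4r/\epsilon\rceil+r+1$ is enough. For fixed rank, the order $1/\epsilon$ is therefore exact.
\end{Remark}

\section{Discussion}\label{sec:disc}

The limiting and the observed counts fail in different ways. A balanced planted partition is locally forcible, yet its edge probabilities cannot be estimated from finitely many counts when $\log n\le d=n^{o(1)}$, a range in which the whole graph suffices. The kernel of Remark~\ref{rem:example} is not locally forcible, yet three walk counts recover its edge probabilities at polynomial degree. The information used in that case lies entirely in the fluctuations, so the estimator needs the counts to high precision.

We leave two questions open. Theorem~\ref{thm:lower} concerns the edge probabilities of given vertices, and we have not proved its analogue for estimating the kernel up to equivalence. We also have not determined the order of $\omega_k(\kappa)$ when $S^*$ is infinite but irregular, for instance countable.

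\appendix

\section{Proof of Theorem~\ref{thm:force}}\label{app:force}

Let $\nu$ be a compactly supported probability measure on $\R^r$ such that $z^\top\Lambda w\in[0,1]$ on its support. Every probability measure on $S$ qualifies, by continuity. We write $\kappa_\nu(x,y)=\xi'(x)^\top\Lambda\xi'(y)$, where $\xi'$ is any map with law $\nu$, and $m_j(\nu)=\int z^{\otimes j}d\nu$. The rooted density of $F$ at position $z$ is
\[
P_F(\nu,z)=\int\prod_{uv\in F}z_u^\top\Lambda z_v\prod_{u\ne\mathrm{root}}d\nu(z_u),\qquad z_{\mathrm{root}}=z .
\]
If $F$ has maximum degree at most $k$, this depends on $\nu$ only through $m_1(\nu),\dots,m_k(\nu)$. Moreover $P_F(o\nu,oz)=P_F(\nu,z)$ for $o\in O_\Lambda$, so $\kappa_{o\nu}$ is equivalent to $\kappa_\nu$.

A bar denotes averaging over the Haar measure of $\Gamma$. Thus $\bar\nu=\int g\nu\,dg$ and $\bar f(z)=\int f(gz)\,dg$. If $\bar\nu=\mu$, then $\nu$ and $\mu$ agree on all $\Gamma$-invariant Borel sets. In particular $\nu$ is carried by $S$.

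\subsection{Kernels with a given profile}

\begin{Lemma}\label{lem:same}
Suppose $\bar\nu=\mu$ and $m_j(\nu)=m_j(\mu)$ for $j\le k$, where $k\ge2$. Then $\kappa_\nu$ has the rank and eigenvalues of $\kappa$, and the same profile for every finite family of maximum degree at most $k$.
\end{Lemma}

\begin{proof}
The first claim follows from $m_2(\nu)=I$. For the second, $P_F(\nu,\cdot)=P_F(\mu,\cdot)$ for each $F$ in the family. These functions are $\Gamma$-invariant, so their joint law is the same under $\nu$ and $\mu$.
\end{proof}

\begin{Proposition}\label{prop:reduce}
There is a finite family $\cF_0$ such that every kernel with the $\cF_0$-profile of $\kappa$ is equivalent to some $\kappa_\nu$ with $\bar\nu=\mu$ and $m_2(\nu)=I$.
\end{Proposition}

\begin{proof}
We build $\cF_0$ in terms of $\kappa$ alone. Let $\kappa'$ have the same profile. Taking means, it also has the same global densities for the graphs of $\cF_0$.

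\paragraph{The spectrum:} Include the cycles of lengths $3,\dots,2r+4$. The density of the cycle of length $j$ is the sum of the $j$th powers of the eigenvalues. Hence the eigenvalues $\lambda_i'$ of $\kappa'$ satisfy
\[
\sum_i\lambda_i'^{\,4}\prod_{a=1}^r(\lambda'_i-\lambda_a)^2=0 .
\]
Each non-zero $\lambda_i'$ is therefore one of the $\lambda_a$. The power sums of orders $3,\dots,r+2$ then determine the multiplicities, through a Vandermonde system. So $\kappa'=\kappa_\nu$ for some $\nu$ with $m_2(\nu)=I$.

\paragraph{Separating invariants:} The stabilizers in $O_\Lambda$ of $(m_1(\mu),\dots,m_k(\mu))$ form a decreasing sequence of real algebraic sets. Their intersection is $\Gamma$, since $\mu$ is determined by its moments. By Hilbert's basis theorem the sequence equals $\Gamma$ from some $k_0\ge2$ on. Write $m(\nu)=(m_1(\nu),\dots,m_{k_0}(\nu))$.

We use two classical facts~\cite{weyl}. First, the polynomial invariants of a linear action of a compact group are finitely generated and separate its orbits. Applied to the action of $O_\Lambda$ on pairs $(m,z)$, this gives a finite vector $J$ of invariant polynomials such that
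\begin{equation}\label{eq:separate}
J(m,z)=J(m',z')\iff(m',z')=(om,oz)\text{ for some }o\in O_\Lambda .
\end{equation}
Second, the invariant tensors of an orthogonal group are spanned by the pairings of their indices. The group $O_\Lambda$ is the product of the orthogonal groups of the eigenspaces of $\Lambda$. It follows that each entry of $J$ is a linear combination of complete contractions of copies of $m_1,\dots,m_{k_0}$ and $z$, in which each pair of indices is contracted through a spectral projection of $\Lambda$.

\paragraph{Invariants are densities:} As $\Lambda$ is invertible, each spectral projection is a linear combination of powers $\Lambda^l$ with $l\ge3$. Consider a contraction through such powers. Form a graph with one vertex for each copy of a moment tensor, and a single root for all the copies of $z$. For each pair contracted through $\Lambda^l$, join the corresponding vertices by a new path of length $l$. The graph is simple because $l\ge3$.

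Since $m_2(\nu)=I$, integrating over the inner vertices of such a path produces $\Lambda^l$. The contraction, evaluated at $(m(\nu),z)$, is thus the rooted density of the component of the root, times the global densities of the other components. Add all these components to $\cF_0$, choosing a root where there is none. Equality of the profiles now implies that $J(m(\nu),z)$ under $\nu$ has the same law as $J(m(\mu),z)$ under $\mu$.

\paragraph{Conclusion:} These two random vectors have a value in common, so by \eqref{eq:separate} $m(\nu)$ lies in the orbit of $m(\mu)$. Replacing $\nu$ by some $o\nu$, we may assume $m(\nu)=m(\mu)$. The continuous map $J(m(\mu),\cdot)$ then has the same law under $\nu$ and $\mu$. By \eqref{eq:separate} and the choice of $k_0$, its level sets are the orbits of $\Gamma$.

For continuous $f$, the function $\bar f$ is therefore a continuous function of $J(m(\mu),\cdot)$ on a closed ball containing both supports. Hence
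\[
\int f\,d\bar\nu=\int\bar f\,d\nu=\int\bar f\,d\mu=\int f\,d\mu .\qedhere
\]
\end{proof}

The complete bipartite graphs $K_{2,j}$ detect the remaining freedom, one moment at a time.

\begin{Lemma}\label{lem:codegree}
If $\bar\nu=\mu$ and $m_2(\nu)=I$, then for all $j\ge1$,
\[
s(K_{2,j},\kappa_\nu)-s(K_{2,j},\kappa)=\big\|\Lambda^{\otimes j}\big(m_j(\nu)-m_j(\mu)\big)\big\|^2 .
\]
In particular, $\kappa_\nu$ is equivalent to $\kappa$ only if $\nu=\mu$.
\end{Lemma}

\begin{proof}
In both kernels the codegree of positions $z,w$ is $z^\top\Lambda^2w$. The density of $K_{2,j}$ is the $j$th moment of the codegree, so $s(K_{2,j},\kappa_\nu)=\|\Lambda^{\otimes j}m_j(\nu)\|^2$, and likewise for $\mu$. The cross term in the square is $\iint(z^\top\Lambda^2w)^jd\mu(w)\,d\nu(z)$. Its inner integral is $\Gamma$-invariant in $z$, so we may replace $\nu$ by $\mu$, which gives $s(K_{2,j},\kappa)$.
\end{proof}

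\subsection{Completion of the proof}

\paragraph{Finite $S^*$:} Let $N=|S^*|$, and add to $\cF_0$ the graphs $K_{2,j}$ with $j\le N$. By Proposition~\ref{prop:reduce} and Lemma~\ref{lem:codegree}, a kernel with the same profile is equivalent to $\kappa_\nu$, where $\bar\nu=\mu$ and $\nu-\mu$ annihilates all polynomials of degree at most $N$. Every subset of $S\setminus S^*$ is invariant, so $\nu-\mu$ is carried by the $N$ points of $S^*$. Polynomial interpolation gives $\nu=\mu$.

\paragraph{Infinite $S^*$:} The space $\mathcal H=\{f-\bar f:f\in C(S)\}$ has infinite dimension. Indeed, if some orbit in $S$ is infinite, then by Tietze's theorem $\mathcal H$ restricts onto all continuous functions of mean zero on that orbit. Otherwise there are infinitely many finite orbits with at least two points, and we can prescribe values of mean zero on any finite number of them.

For each $k\ge2$ we may thus choose a non-zero $h\in\mathcal H$ with $|h|\le1$, orthogonal in $L^2(\mu)$ to the polynomials of degree at most $k$. Set $\nu=(1+h)\mu$. Then $\bar\nu=\mu$ because $\bar h=0$, and $\nu\ne\mu$ because $h$ is continuous on the support of $\mu$. Lemmas~\ref{lem:same} and~\ref{lem:codegree} give (ii), and complete the proof of (i).

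\paragraph{The codegree:} Its law determines $s(K_{2,j},\cdot)$ for every $j$. Proposition~\ref{prop:reduce} and Lemma~\ref{lem:codegree} then force $\nu=\mu$, which is (iii).\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We first compare the cut distance with the Wasserstein distance $W_1$. Constants depend only on $\kappa$.

\begin{Lemma}\label{lem:metric}
If $\nu$ is a probability measure on $S$ with $m_2(\nu)=I$, then
\[
c\min_{o\in O_\Lambda}W_1(o\mu,\nu)\le\delta_\square(\kappa,\kappa_\nu)\le C\,W_1(\mu,\nu).
\]
\end{Lemma}

\begin{proof}
The upper bound follows by taking an optimal coupling, as $z^\top\Lambda w$ is Lipschitz on $S\times S$.

For the lower bound, take any parametrizations of the two kernels. They define random positions $z\sim\mu$ and $z'\sim\nu$ on $[0,1]$. Let $\delta$ be the cut norm of the difference of the kernels. As an operator from $L^\infty$ to $L^1$, this difference has norm at most $4\delta$. Applying it to the coordinates of $z'$ gives, with $N=\E z'z^\top$,
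\[
\E|\Lambda^{-1}N\Lambda z-z'|=O(\delta).
\]
Multiply the vector inside by $z^\top$ and take expectations, to get $\Lambda^{-1}N\Lambda=N+O(\delta)$. Hence $\E|Nz-z'|=O(\delta)$. Multiplying now by $z'^\top$ gives $NN^\top=I+O(\delta)$.

By the first relation, the blocks of $N$ between distinct eigenspaces of $\Lambda$ are $O(\delta)$. By the last, and since $\|N\|\le1$, the diagonal blocks have singular values $1+O(\delta)$. Their orthogonal polar factors form a matrix $o\in O_\Lambda$ with $o=N+O(\delta)$. Thus $\E|oz-z'|=O(\delta)$.
\end{proof}

Since $\omega_k$ is non-increasing and at most $1$, it is enough to consider large $k$.

\paragraph{Upper bound:} By Proposition~\ref{prop:reduce} and Lemma~\ref{lem:codegree}, a competitor is equivalent to $\kappa_\nu$, where $\nu$ is carried by $S$ and shares the moments of $\mu$ up to order $k-2$. Jackson's theorem states that a $1$-Lipschitz function on a fixed cube is uniformly within $C/k$ of a polynomial of degree at most $k-2$. Thus $W_1(\mu,\nu)\le2C/k$, and Lemma~\ref{lem:metric} applies.

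\paragraph{Construction of competitors:} For the lower bound we construct exponentially many competitors that are far from each other. Pick a point of $S^*$ in the support of $\mu_0$, and $g\in\Gamma$ that moves it. Let $U$ be a ball around this point, at positive distance from $gU$. Then $\mu_0(U)>0$. As $Y$ has dimension $p$, the polynomials of degree at most $k$ restrict on $Y$ to a space of dimension at most $C_1k^p$; see~\cite[Chapter~9]{cox}.

Cut $U$ by a grid of mesh $t=\theta/k$. Each cell has $\mu_0$-mass at most $C_2t^p$. Sort the cells by the parities of their $r$ coordinates, and keep a class of mass at least $2^{-r}\mu_0(U)$. Distinct cells in this class are at distance at least $t$. Merging them greedily, we obtain sets $U_1,\dots,U_M$ at mutual distance at least $t$, with
\[
C_2t^p\le\mu_0(U_j)\le2C_2t^p,\qquad M\ge c_1t^{-p}.
\]
Fix $\theta$ small enough that $M\ge2C_1k^p$. Let $\mu_j$ be the restriction of $\mu_0$ to $U_j$. The vectors $a\in\R^M$ for which $\sum_ja_j\mu_j$ annihilates the polynomials of degree at most $k$ form a subspace $\mathcal A$ of dimension $D\ge M/2$. For $a\in\mathcal A\cap[-1,1]^M$ set
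\[
\nu_a=\mu+\sum_{j=1}^Ma_j(\mu_j-g\mu_j).
\]
This is a probability measure, because $\sum\mu_j\le\mu|_U$ and $\sum g\mu_j\le\mu|_{gU}$. It satisfies the assumptions of Lemma~\ref{lem:same}, so $\kappa_{\nu_a}$ is a competitor with the rank and eigenvalues of $\kappa$.

\paragraph{Packing:} By Vaaler's theorem~\cite{vaaler}, every $D$-dimensional linear section of $[-1,1]^M$ has volume at least $2^D$. A Euclidean ball of radius $\sqrt D/5$ in dimension $D$ has volume at most $(\sqrt{2\pi e}/5)^D\le1$. So $\mathcal A\cap[-1,1]^M$ contains $2^D$ points at mutual distance at least $\sqrt D/5$. Any two of them satisfy $\|a-b\|_1\ge\|a-b\|_2^2/2\ge D/50$.

For large $k$ there is a $1$-Lipschitz function equal to $(t/2)\operatorname{sign}(a_j-b_j)$ on each $U_j$, and to $0$ on $gU$. Integrating it gives
\[
W_1(\nu_a,\nu_b)\ge\frac t2\,C_2t^p\,\frac D{50}\ge\frac{c_2}k .
\]
The set $\{o\mu:o\in O_\Lambda\}$ is covered by $O(k^{r^2})$ balls of radius $c_2/(5k)$ for $W_1$. After doubling its radius, each ball contains at most one of our $2^D$ measures. Since $D\ge C_1k^p$, for large $k$ some $\nu_a$ lies in none of the doubled balls. It is at distance at least $c_2/(5k)$ from every $o\mu$, and Lemma~\ref{lem:metric} concludes.\qed

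\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Tree densities include the constant $1$. They are closed under products, by gluing roots, and under $T_\kappa$, by attaching a new root. By the monotone class theorem, their span is dense in $L^2(\cT)$, and $T_\kappa$ preserves bounded $\cT$-measurable functions. Write
\[
\eta=\E[\xi\,|\,\cT],\qquad\phi=\xi-\eta,
\]
so that $\kappa_\cT(x,y)=\eta(x)^\top\Lambda\eta(y)$. Constants may now depend on the statistics as well as on $\kappa$. The main step is that $\phi$ averages out among vertices with equal counts.

\begin{Proposition}\label{prop:balance}
If $d\to\infty$ and $d^{(q+2)k}=o(n)$, then
\[
\E\sum_{t\in\mathbb{Z}^q}\Big|\sum_{i:\tau_i=t}\phi(x_i)\Big|=o(n).
\]
\end{Proposition}

\begin{proof}
We discard atypical vertices, and then bound the variances and the means of the sums.

\paragraph{Good vertices:} Let $G_i$ be the rooted graph formed by $i$ and the edges with an endpoint at distance less than $k$ from $i$. It determines $\tau_i$. Call $i$ good if $G_i$ is a tree with degrees at most $3d$.

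If $G_i$ has a cycle, then $i$ lies in a connected subgraph with $v\le2k$ vertices and $v$ edges. This has probability $O(d^{2k}/n)$. A union bound over paths from $i$, with Chernoff's inequality, shows that a degree above $3d$ has probability $O(d^ke^{-cd})$. The vertices that are not good therefore contribute $o(n)$.

At a good vertex each count is at most $(3d)^k$, so $\tau_i$ lies in a deterministic set of $O(d^{qk})$ values. For $t$ in this set, let $Y_t$ be the sum of $\phi(x_i)$ over good vertices with $\tau_i=t$.

\paragraph{Variances:} Generate the edges from independent uniform variables $U_{jl}$, and group the randomness into the independent blocks $(x_j,(U_{jl})_{l<j})$. Resampling block $j$ changes only $x_j$ and edges at $j$. It affects only the summands of vertices within distance $k$ of $j$, in the old or the new graph. The number of those vertices has second moment $O(d^{2k})$, by comparison with a branching process with $\mathrm{Binomial}(n,\rho)$ offspring. The Efron--Stein inequality gives $\sum_t\E|Y_t-\E Y_t|^2=O(nd^{2k})$. By Cauchy--Schwarz,
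\[
\sum_t\E|Y_t-\E Y_t|=O\big(\sqrt{nd^{(q+2)k}}\big)=o(n).
\]

\paragraph{Means:} Let $H$ be a rooted tree of height at most $k$ with degrees at most $3d$. Let $H^\circ$ be its set of vertices of depth less than $k$, so that $|H|=O(d^k)$ and $|H^\circ|=O(d^{k-1})$. Set $\pi_H(x)=\P(G_1\cong H\,|\,x_1=x)$.

The graph $G_1$ equals a given labelled copy of $H$ exactly when the edges of $G$ meeting $H^\circ$ are those of the copy. Condition on the positions of the vertices of the copy. The required non-edges within the copy have probability $1-O(\rho|H||H^\circ|)=1-O(d^{2k}/n)$. Those leaving it have probability
\[
\Big(\int\prod_{u\in H^\circ}\big(1-\rho\kappa(x_u,y)\big)dy\Big)^{n-|H|}
=\exp\Big(-d\sum_{u\in H^\circ}T_\kappa1(x_u)+O(d^{2k}/n)\Big).
\]
Thus $\pi_H=(1+O(d^{2k}/n))\tilde\pi_H$, uniformly in $x$ and $H$, where $\tilde\pi_H(x)$ is a constant multiple of
\[
\E\Big[\prod_{uv\in H}\kappa(x_u,x_v)\prod_{u\in H^\circ}e^{-d\,T_\kappa1(x_u)}\,\Big|\,x_{\mathrm{root}}=x\Big].
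\]
Integrating from the leaves to the root shows that $\tilde\pi_H$ is $\cT$-measurable. So $\int\phi\tilde\pi_H=0$, and
\[
\sum_t|\E Y_t|\le n\sum_H\Big|\int\phi\pi_H\Big|\le Cd^{2k}\sum_H\int\pi_H\le Cd^{2k}=o(n).\qedhere
\]
\end{proof}

\paragraph{The lower bound:} The risk is minimized by the conditional expectation of $\Theta$ given the table. The conditional law of $(x_1,\dots,x_n)$ is invariant under the permutations that fix the table. For $i\ne j$ the conditional expectation of $\Theta_{ij}$ therefore has the form $b(\tau_i,\tau_j)$, for a function $b$ with values in $[0,1]$ that depends on the table. Put
\[
\Delta_{ij}=(\kappa-\kappa_\cT)(x_i,x_j)=\phi(x_i)^\top\Lambda\xi(x_j)+\eta(x_i)^\top\Lambda\phi(x_j).
\]
Then
\[
\big(\Theta_{ij}-b(\tau_i,\tau_j)\big)^2\ge\Delta_{ij}^2+2\Delta_{ij}\kappa_\cT(x_i,x_j)-2\Delta_{ij}b(\tau_i,\tau_j).
\]
For $i\neq j$ the first term has mean $\|\kappa-\kappa_\cT\|_2^2$ and the second has mean zero. For the third, group the index carrying $\phi$ by the value of its statistics:
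\[
\Big|\sum_{i\ne j}\Delta_{ij}b(\tau_i,\tau_j)\Big|\le Cn\sum_t\Big|\sum_{i:\tau_i=t}\phi(x_i)\Big|+Cn .
\]
This has mean $o(n^2)$ by Proposition~\ref{prop:balance}, which proves the bound.

\paragraph{Positivity:} If $\kappa=\kappa_\cT$, then $\xi$ is $\cT$-measurable, since its coordinates lie in the range of $T_\kappa$. Tree densities are $\Gamma$-invariant functions of the position. So the identity map on $S$ agrees $\mu$-almost everywhere with an invariant map, and $gz=z$ almost everywhere for each $g\in\Gamma$. As $m_2(\mu)=I$, this forces $g=I$.

\paragraph{Attainment:} The space $T_\kappa L^2(\cT)$ has dimension $p\le r$. By density of their span, it has a basis $f=(f_1,\dots,f_p)^\top$ of tree densities. The self-adjoint operator $T_\kappa$ preserves $L^2(\cT)$, and vanishes on the orthogonal complement of the $f_a$ in $L^2(\cT)$. Hence
\begin{equation}\label{eq:ritz}
\kappa_\cT(x,y)=(T_\kappa f)(x)^\top\Big(\int ff^\top\Big)^{-1}f(y),
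\end{equation}
a formula involving $2p$ tree densities.

For a tree $F$, the ratio $X_F(G,i)/(\rho^{e(F)}X_F(K_n,i))$ has mean $s_{x_i}(F,\kappa)$ given $x_i$. Its conditional variance is $O(1/d)$. Indeed, copies sharing only the root are conditionally independent. Any other pair forms a connected graph with at most $2e(F)-1$ non-root vertices, and the expected number of such pairs is $O(d^{2e(F)-1})$. Substitute these ratios in \eqref{eq:ritz}, replace the integral by an average over vertices, and clip to $[0,1]$. The average squared difference between the result and $\kappa_\cT(x_i,x_j)$ tends to zero in probability, hence in mean. The risk therefore tends to $\|\kappa-\kappa_\cT\|_2^2$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Take the $x_i$ from one infinite sequence and condition on it. The statements below hold for almost every sequence, which suffices by dominated convergence. Set
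\[
B=A/d,\qquad P=\Theta/n,\qquad N=B-P,\qquad e=\one/\sqrt n .
\]
We use the following bound~\cite[Theorem~5.2]{lei}. If edges are independent with probabilities at most $d/n$, and $d\ge\log n$, then $\|A-\E A\|\le C\sqrt d$ with probability tending to one. The diagonal of $P$ is $O(1/n)$, so with high probability
\begin{equation}\label{eq:noise}
\|N\|=O(d^{-1/2}).
\end{equation}
By the law of large numbers, the non-zero eigenvalues of $P$ tend to $\lambda_1,\dots,\lambda_r$. Let $\mathcal I=\{\lambda:\frac12\min_a|\lambda_a|\le|\lambda|\le2\}$. Under \eqref{eq:noise}, $B$ has $r$ eigenvalues $\beta_1,\dots,\beta_r$ in $\mathcal I$, and the others are $O(d^{-1/2})$. Let $u_1,\dots,u_r$ be corresponding orthonormal eigenvectors, and $\Pi$ the projection onto their span. Then
\begin{equation}\label{eq:truncate}
\|B\Pi-P\|=O(d^{-1/2}).
\end{equation}
This matrix has rank at most $2r$, which gives the loss of spectral truncation quoted in Section~\ref{sec:method}. We shall show that the walk counts reproduce $B\Pi$.

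\subsection{Edge noise breaks the symmetries}

\begin{Proposition}\label{prop:hautus}
Under the assumptions of Theorem~\ref{thm:upper}, with probability tending to one,
\[
|(B-\lambda)v|+|e^\top v|\ge n^{-2}\quad\text{for all $\lambda\in\mathcal I$ and all unit vectors $v$.}
\]
\end{Proposition}

This is a quantitative form of the Hautus test of control theory. The first step below is the usual reduction for outlying eigenvalues; see for instance~\cite{knowles}.

\begin{proof}
We reduce to a matrix of fixed size, show that its fluctuations are Gaussian in every direction, and conclude by a covering argument. Passing to subsequences, we may assume $\rho\to\rho_\infty\le1/2$. Set $\sigma=(nd)^{-1/2}$, and note that $n^{-2}=o(\sigma)$.

Let $\psi=(\psi_1,\dots,\psi_m)^\top$, with $\psi_1=1$, be an orthonormal basis of the span of $1,\xi_1,\dots,\xi_r$. Orthonormalizing the sampled functions gives an $n\times m$ matrix $W$ with orthonormal columns and first column $e$. Its rows are $W_i=n^{-1/2}R_n\psi(x_i)$, where $R_n\to I$. Thus $W$ has entries $O(n^{-1/2})$. The projection $Q=I-WW^\top$ has bounded absolute row sums, and $QP=0$.

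\paragraph{Reduction to dimension $m$:} Assume \eqref{eq:noise}, and suppose that $(\lambda,v)$ violates the claim. Write $v=Ww+Qv$. Applying $Q$ to $(B-\lambda)v$ gives
\[
Qv=(\lambda-QNQ)^{-1}QNWw+O(n^{-2}).
\]
In particular $|w|=1-o(1)$. Applying $W^\top$ and expanding the inverse gives $M_n(\lambda)w=O(n^{-2})$, where
\[
M_n(\lambda)=W^\top BW-\lambda I+\sum_{j\ge1}\lambda^{-j}T_j,\qquad T_j=W^\top N(QN)^jW .
\]
Also $|w_1|=|e^\top v|\le n^{-2}$, which is impossible if $m=1$. For $m\ge2$, set the first coordinate to zero and normalize. As $M_n(\lambda)$ is bounded, we obtain
\begin{equation}\label{eq:bad}
M_n(\lambda)w=O(n^{-2}),\qquad|w|=1,\qquad w_1=0 .
\end{equation}
The terms of the series with $j>j_0=\lceil4/\epsilon\rceil$ sum to $O(n^{-2})$.

\paragraph{The higher terms concentrate:} Fix $1\le j\le j_0$. Resample one edge variable, turning $N$ into $N'$. The two matrices differ with probability at most $2\rho$, and then by $1/d$ in two entries. The change in $T_j$ is
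\[
\sum_{l=0}^j\big((QN')^lW\big)^\top(N'-N)(QN)^{j-l}W .
\]
By Bernstein's inequality, outside an event of probability $O(ne^{-c\sqrt d})$, both $N$ and $N'$ have absolute row sums at most $3$, and all entries of $NW$ and $N'W$ are at most $d^{-1/4}n^{-1/2}$ in absolute value. In each summand both outer factors then have entries $O(n^{-1/2})$, and at least one has entries $O(d^{-1/4}n^{-1/2})$. The change is therefore $O(d^{-5/4}n^{-1})$. On the exceptional event it is at most a fixed power of $n$, which is negligible since $d\ge n^\epsilon$.

By Efron--Stein, each entry of $T_j$ has variance $O(n^2\rho\,d^{-5/2}n^{-2})=O(\sigma^2d^{-1/2})$. Thus $T_j=\E T_j+o_p(\sigma)$. As $T_j=o_p(1)$ by \eqref{eq:noise}, also $\E T_j\to0$. Uniformly on $\mathcal I$ we have shown that
\begin{equation}\label{eq:expand}
M_n(\lambda)=D_n(\lambda)+\sigma Z_n+o_p(\sigma),\qquad Z_n=\sigma^{-1}W^\top(B-\E B)W,
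\end{equation}
where $D_n(\lambda)=W^\top(\E B)W-\lambda I+\sum_{j\le j_0}\lambda^{-j}\E T_j$ is deterministic and symmetric. For large $n$ its derivative satisfies
\begin{equation}\label{eq:slope}
-2I\preceq D_n'(\lambda)\preceq-\tfrac12I\quad\text{on }\mathcal I .
\end{equation}

\paragraph{The linear term is Gaussian:} For a symmetric $m\times m$ matrix $H\ne0$,
\[
\operatorname{tr}(HZ_n)=\frac2{\sigma d}\sum_{i<j}(A_{ij}-\rho\Theta_{ij})\,W_i^\top HW_j .
\]
The summands are independent, centered and uniformly $O(\sigma)$. By the strong law for $U$-statistics, the variance tends to
\[
2\iint\kappa(x,y)\big(1-\rho_\infty\kappa(x,y)\big)\big(\psi(x)^\top H\psi(y)\big)^2dx\,dy .
\]
This is positive, since $\kappa>0$ almost everywhere. So $Z_n$ converges in law to a non-degenerate Gaussian $Z$ on the symmetric matrices. In particular, for $y\ne0$ the covariance of $Zy$ is at least $c|y|^2I$, and $Zy$ has a density on $\R^m$ bounded by $C|y|^{-m}$.

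\paragraph{Covering:} For $0<\gamma\le1$, let $\mathcal B_n(\gamma)$ be the set of symmetric matrices $X$ such that $|(D_n(\lambda)/\sigma+X)w|\le\gamma$ for some $\lambda\in\mathcal I$ and some unit $w$ with $w_1=0$. We claim that for each $R$, uniformly in large $n$,
\begin{equation}\label{eq:cover}
\P\big(Z\in\mathcal B_n(\gamma),\ \|Z\|\le R\big)\le C_R\,\gamma .
\end{equation}

On this event, $D_n(\lambda)$ has an eigenvalue of modulus at most $(R+1)\sigma$. By \eqref{eq:slope}, each ordered eigenvalue decreases at rate at least $1/2$ on each half of $\mathcal I$. So $\lambda$ lies in one of at most $2m$ deterministic intervals of length at most $4(R+1)\sigma$. Take a $\gamma\sigma$-net of these intervals, with at most $C_R/\gamma$ points. At some net point $\lambda'$, the matrix $M=D_n(\lambda')/\sigma$ satisfies $|(M+Z)w|\le3\gamma$.

Fix $\lambda'$. The norm of $M$ may be large, so we cover the pairs $(w,Mw)$ and not the vectors $w$. These pairs lie in a fixed subspace of $\R^{2m}$ of dimension $m-1$, and ours has norm between $1$ and $R+4$. Normalizing it gives a unit vector $(y,y')$ of that subspace with
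\[
|y|\ge1/(R+4),\qquad|Zy+y'|\le3\gamma .
\]
The unit vectors satisfying the first inequality contain a $\gamma$-net of themselves of size at most $C\gamma^{-(m-2)}$. Some point of this net satisfies $|Zy+y'|\le(R+4)\gamma$. For a given point this has probability at most $C_R\gamma^m$, by the density bound. The total is at most $C_R\gamma^{-1}\gamma^{-(m-2)}\gamma^m$, which is \eqref{eq:cover}.

Finally, fix $\gamma\le1/2$. By \eqref{eq:bad} and \eqref{eq:expand}, the proposition fails with probability at most $\P(Z_n\in\mathcal B_n(\gamma))+o(1)$. By Skorokhod's representation this is at most $\P(Z\in\mathcal B_n(2\gamma))+o(1)$. Its limit superior is thus at most $2C_R\gamma+\P(\|Z\|>R)$. Let $\gamma\to0$, and then $R\to\infty$.
\end{proof}

\subsection{Completion of the proof}

Work on the event where \eqref{eq:noise} and Proposition~\ref{prop:hautus} hold. Taking $(\lambda,v)=(\beta_a,u_a)$ gives $|e^\top u_a|\ge n^{-2}$. For $b\ne a$, taking $\lambda=\beta_a$ and $v$ in the span of $u_a,u_b$ and orthogonal to $e$ gives $|\beta_a-\beta_b|\ge n^{-2}$. The vector
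\[
y_a=B^L\prod_{b\ne a}(B-\beta_b)\,e
\]
lies in the column space of $V$. Expanding in the eigenvectors of $B$,
\[
y_a=\alpha_au_a+O(d^{-L/2}),\qquad|\alpha_a|\ge cn^{-2r}.
\]
Each $u_a$ is therefore within $O(n^{2r}d^{-L/2})=O(d^{-1/2})$ of that column space, by the choice of $L$. The space has dimension at most $r$, hence exactly $r$, and its projection satisfies $\|VV^+-\Pi\|=O(d^{-1/2})$.

With \eqref{eq:truncate} this gives $\|BVV^+-P\|=O(d^{-1/2})$. The matrix has rank at most $2r$, and $V'=AV$. In Frobenius norm, therefore,
\[
\ell(\hat\Theta)=\|BVV^+-P\|_F^2=O(1/d),
\]
which proves the theorem.\qed

\end{document}
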